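# The Dual Active Set Algorithm Can Take Exponentially Many Iterations on Quadratic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual active set algorithm of Hager and Hearn terminates finitely, and in experiments with quadratic networks it needs very few iterations. We show that its worst case on networks is exponential, even when the Hessian is the identity. For any sequence of proximal parameters fixed in advance, we construct transportation problems with $O(k)$ nodes and arcs and $O(k)$-bit integer data on which the algorithm, started at zero, performs at least $2^k$ iterations. Quick steps and null space steps are allowed; the optional line search at the end of an iteration is not covered. The construction also determines the worst-case convergence rate up to logarithmic factors. For a proximal subproblem with identity primal Hessian and dual condition number $\kappa$, $O(\kappa)$ iterations without quick steps always halve the optimality gap, and $\Omega(\kappa/\log^7\kappa)$ can be necessary. The exponential lower bound also holds when the subproblems are solved by the semismooth Newton method with Armijo backtracking.

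**Keywords:** dual active set algorithm, quadratic networks, proximal point method, semismooth Newton method, worst-case complexity

## 1. Introduction

The quadratic network problem is

$$\text{minimize } \tfrac12 x^TDx+c^Tx \ \text{ subject to } Ax=b,\ l\le x\le u, \tag{1}$$

where $A$ is the incidence matrix of a network with $m$ nodes and $D$ is a positive diagonal matrix. Hager and Hearn [8] solve the dual of (1) by the dual active set algorithm, embedded in the proximal point method. They prove finite termination for each proximal subproblem, and they report that 5 to 15 iterations typically suffice after a conjugate gradient start, even for very ill-conditioned $D$. The algorithm later became the basis of solvers for linear programming [2] and polyhedral projection [9].

The termination proof shows only that active sets do not repeat. It leaves open whether the number of iterations is polynomial on networks, at least when $D$ is well conditioned. There are reasons to expect so. Végh [14] solved (1) in strongly polynomial time by a different method, and this has been extended to other combinatorial matrices [1]. Fujishige, Kitahara, and Végh [6] analyzed a closely related active set scheme and proved it strongly polynomial for nonnegative least squares with a network matrix.

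We show that the answer is negative already for

$$\text{minimize } \tfrac12\|x\|^2+c^Tx \ \text{ subject to } Ax=b,\ x\ge0, \tag{2}$$

on a transportation network of maximum degree four. Problem (2) is Euclidean projection onto a transportation polytope, or quadratically regularized optimal transport. Our results are for exact arithmetic, and for the algorithm of [8] without its optional final line search.

- For every prescribed sequence of proximal parameters, the method can take exponentially many iterations, while the relative residual remains $\Omega(1/m)$ (Theorem 1). With the tenfold parameter reduction used in [8], almost all of them occur in one proximal subproblem.
- On a proximal subproblem with condition number $\kappa$, the worst-case number of standard iterations needed to halve the gap is $\kappa$, up to logarithmic factors (Theorem 2). An accelerated gradient method needs only $O(\sqrt\kappa)$ steps [13], and it solves no linear systems.
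- The exponential bound persists if the subproblems are solved by the semismooth Newton method with Armijo backtracking (Theorem 3). Newton methods of this kind are applied to (2) in [11] and [12].

Our building block is a variant of Zadeh's network [15], which has exponentially many parametric optimal bases. Related networks give lower bounds for the simplex and successive shortest path methods [5] and for parametric quadratic flows [10]. Wolfe's minimum norm point method is exponential on general polytopes for a particular insertion rule [3]; see also [4]. Those methods select one variable at a time or follow a prescribed parametric path. The dual active set algorithm resets *all* violated variables at once, so it can skip most of Zadeh's bases.

We prevent this by running two such networks half a step out of phase. Each one blocks the other after a short move. The ratio tests then undo all the simultaneous changes except one.

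Section 2 states the algorithm. Section 3 develops the building block, and Section 4 assembles the transportation problem. Section 5 proves the lower bounds for the dual active set algorithm, and Section 6 treats Newton's method.

## 2. The dual active set algorithm on a network

The column of $A$ for the arc $(u,v)$ has $-1$ in row $u$ and $+1$ in row $v$, so $b$ is a vector of demands. We work with potentials $\pi$, the negatives of the multipliers in [8], and put

$$y(\pi)=A^T\pi-c.$$

The Lagrangian of (2) is minimized over $x\ge0$ at $x=y(\pi)_+$. For a parameter $\varepsilon>0$ and a center $\Pi$, the regularized dual function is

$$M(\pi)=b^T\pi-\tfrac12\|y(\pi)_+\|^2-\varepsilon\|\pi-\Pi\|^2 .$$

Step $i$ of the proximal point method maximizes $M$ with $\varepsilon=\varepsilon_i$. The current point serves as both center and starting point.

Given a set $N$ of *free* arcs, the remaining arcs being *bound*, define

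$$M_N(\pi)=b^T\pi-\tfrac12\|y_N(\pi)\|^2-\varepsilon\|\pi-\Pi\|^2 .$$

Then

$$M=M_N+\tfrac12\sum_{e\in N}\min(y_e,0)^2-\tfrac12\sum_{e\notin N}\max(y_e,0)^2. \tag{3}$$

For problem (2), the regularized iteration of [8] takes the following form.

**Dual active set iteration:**

> Given $\pi$, put $\nu=\pi$ and $N=\{e:y_e(\pi)>0\}$.
>
> *Subiteration:* Let $\mu$ maximize $M_N$. Move $\nu$ toward $\mu$ as far as possible while keeping $y_e(\nu)\le0$ on all bound arcs. If $\mu$ is reached, it is the next iterate. Otherwise, add to $N$ every bound arc with $y_e(\nu)=0$ and repeat the subiteration.

In the *quick step* form, $\mu$ is also accepted as the next iterate whenever $M(\mu)>M(\pi)$. A *null space step*, performed before an iteration, adjusts only nodes all of whose arcs are bound.

Let $r$ be the gradient of $M_N$ at the start of an iteration. Freeing an arc with $y_e=0$ changes neither the value nor the gradient of $M_N$. Hence the gradient at $\nu$ is always $\rho r$, where $\rho$ decreases from 1 to 0, and

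$$\mu-\nu=\rho H_N^{-1}r,\qquad H_N=A_NA_N^T+2\varepsilon I. \tag{4}$$

Define the condition number $\kappa=1+\|A\|^2/(2\varepsilon)$. The following elementary bound will be matched in Theorem 2.

PROPOSITION. *An iteration without quick steps multiplies the gap $\max M-M(\pi)$ by at most $1-1/\kappa$.*

*Proof.* While $\rho$ falls from $\rho_1$ to $\rho_2$ with $N$ fixed, $M_N$ increases by $\frac12(\rho_1^2-\rho_2^2)r^TH_N^{-1}r$. Since $\|H_N\|\le2\varepsilon\kappa$, the total increase is at least $\|r\|^2/(4\varepsilon\kappa)$. We have $M=M_N$ and $\nabla M=r$ at the start, and $M\ge M_N$ at the end by (3). Strong concavity bounds the initial gap by $\|r\|^2/(4\varepsilon)$. □

For small $\varepsilon$, the components of the free graph move almost rigidly. We write $r(Q)=\sum_{v\in Q}r_v$.

LEMMA 1. *Let $N$ be a forest, let $r$ be any vector, and put $d=H_N^{-1}r$. Then $|(A^Td)_e|\le\|r\|_1$ for $e\in N$. On each component $Q$ of $N$, the mean of $d$ is $r(Q)/(2\varepsilon|Q|)$, and every entry of $d$ is within $m\|r\|_1$ of that mean.*

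*Proof.* The matrix $H_N$ is a symmetric, strictly diagonally dominant M-matrix with row sums $2\varepsilon$. Thus $2\varepsilon H_N^{-1}$ is nonnegative with unit column sums, and $\|2\varepsilon d\|_1\le\|r\|_1$. The flow $A_N^Td$ meets the demands $r-2\varepsilon d$. In a forest, no arc carries more than half the $\ell_1$ norm of the demands, which proves the first assertion. Summing $H_Nd=r$ over $Q$ gives the mean, and summing the first assertion along paths gives the last. □

## 3. Clock networks

The *clock* $C_k$ has two nodes $s_\ell,t_\ell$ at each level $\ell=0,\dots,k$. Its *terminals* are $s_k,t_k$, and the other nodes are *interior*. Put $P_k=3\cdot2^k-2$, so that $P_k=2P_{k-1}+2$.

The clock $C_0$ has an arc $(t_0,s_0)$ of cost 0 and an arc $(s_0,t_0)$ of cost 1. We obtain $C_k$ from $C_{k-1}$ by adding the arcs

$$(s_{k-1},s_k),\quad(t_k,t_{k-1}),\quad(s_k,t_{k-1}),\quad(s_{k-1},t_k), \tag{5}$$

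with costs $0$, $0$, $P_{k-1}+1$, $P_{k-1}+1$. The *slack* of an arc $(u,v)$ at a potential $p$ is its cost minus $p(v)-p(u)$.

LEMMA 2. *For each position $j=0,\dots,P_k$ there is an integer potential $p^j$, with $p^j(s_k)=0$ and $p^j(t_k)=j$, having the following properties.*

*(a) The arcs of zero slack form a spanning tree $S_j$. All other slacks are at least 1.*

*(b) For $j\ge1$, the forest $\Phi_j=S_{j-1}\cap S_j$ has two components: an $s$-side containing $s_k$ and a $t$-side containing $t_k$. The arc of $S_j\setminus\Phi_j$ points to the $t$-side and has slack 1 at $p^{j-1}$. The arc of $S_{j-1}\setminus\Phi_j$ points to the $s$-side and has slack 1 at $p^j$.*

*(c) The path between the terminals is directed from $t_k$ to $s_k$ in $S_0$, and from $s_k$ to $t_k$ in $S_{P_k}$.*

*(d) For each $\ell$, we have $0\le p^j(t_\ell)-p^j(s_\ell)\le P_\ell$. The sums $p^j(s_\ell)+p^j(t_\ell)$ at consecutive levels differ by at most 1.*

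*Proof.* The case $k=0$ is immediate. For $k\ge1$, write $P=P_{k-1}$ and translate the potentials of $C_{k-1}$ according to the following table.

| Position $j$ | Position of $C_{k-1}$ | $p^j(s_{k-1})$ | $p^j(t_{k-1})$ | Slacks of the arcs (5) |
|---|---|---|---|---|
| $0\le j\le P$ | $j$ | $0$ | $j$ | $0,\ 0,\ P+1-j,\ P+1-j$ |
| $P+1$ | $P$ | $1$ | $P+1$ | $1,\ 0,\ 0,\ 1$ |
| $P+2+i$, $\ 0\le i\le P$ | $P-i$ | $1+i$ | $P+1$ | $1+i,\ 1+i,\ 0,\ 0$ |

Properties (a), (c), and (d) follow from the table by induction. The table also shows that consecutive trees differ by one exchange. The vector $p^j-p^{j-1}$ is constant on each component of $\Phi_j$, and it equals 0 at $s_k$ and 1 at $t_k$. This gives (b). □

The regularization will perturb the demands, so we need flows that stay positive under perturbation. Call the interior demands *admissible* if

$$|b(s_\ell)+3(\ell+1)2^\ell|\le2^\ell,\qquad|b(t_\ell)-3(\ell+2)2^\ell|\le2^\ell\qquad(\ell<k). \tag{6}$$

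The demands at the centers of these intervals are called *nominal*. The *forest flow* on $\Phi_j$ is the unique flow on this forest that meets the interior demands. No condition is imposed at the terminals.

LEMMA 3. *For admissible demands, every set of interior nodes has total demand less than $W_k=(3k+1)2^k$ in absolute value. Every arc of every $\Phi_j$ has forest flow between 1 and $W_k$.*

*Proof.* The positive demands sum to at most $\sum_{\ell<k}(3\ell+7)2^\ell=W_k-1$, and the supplies sum to less. This proves the first assertion and the upper bound on the flows.

We prove the lower bound by induction. It is vacuous for $k=0$. For $k\ge1$, the supply at $s_{k-1}$ and the demand at $t_{k-1}$ are both at least $W_{k-1}+1$.

If $j\notin\{P+1,P+2\}$, then $\Phi_j$ consists of one of the forests of $C_{k-1}$, an arc leaving $s_{k-1}$, and an arc entering $t_{k-1}$. The inner arcs carry the inner forest flow. Each of the two outer arcs carries at least $(W_{k-1}+1)-W_{k-1}=1$.

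If $j\in\{P+1,P+2\}$, then $\Phi_j$ consists of the last tree of $C_{k-1}$ and an arc entering $t_{k-1}$. That arc carries the total interior demand, which is at least 1 by (6). The flow on the inner tree is the last inner forest flow plus a path flow from $s_{k-1}$ to $t_{k-1}$ of value at least $(W_{k-1}+1)-W_{k-1}=1$. By Lemma 2(b) and (c), this path is directed and contains the one tree arc outside that forest. □

## 4. The transportation problem

From now on, $k$ exceeds a sufficiently large absolute constant. Put

$$m=8k+8,\qquad F=(12k+8)2^k,\qquad K=4mF,\qquad\Gamma=m^4F,\qquad J=2P_k .$$

Note that $W_k\le F/4$.

*Two clocks out of phase*

Take two copies of $C_k$, identify corresponding terminals, and call them $s$ and $t$. Double all costs. In the second copy, add 1 to the cost of the arc leaving $s$ and subtract 1 from the cost of the arc entering $s$. Position $i$ now corresponds to the terminal potential difference $2i$ in the first copy and $2i+1$ in the second.

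Add nodes $g,h$ at level $k$ and two *contacts* $(g,s)$ and $(t,h)$ of cost 0. Give the interior nodes their nominal demands. Put $b(g)=-2F$, $b(h)=2F$, $b(t)=-F$, and choose $b(s)$ so that the demands sum to zero.

Next, split each node $v$ into a source with demand $-10F+\min(b(v),0)$ and a sink with demand $10F+\max(b(v),0)$. Join the source to the sink by a *link* of cost 0. Each original arc $(u,v)$ now runs from the source of $u$ to the sink of $v$.

The result is a transportation network with $m$ nodes, $12k+10$ arcs, and maximum degree four. The vector $c$ is $\Gamma$ times the costs just described. Slacks continue to refer to the unscaled costs.

*The trees*

Suppose that the terminal potential difference is $j\in\{1,\dots,J\}$. One clock, called *loaded*, is at an integer position. The other, called *idle*, is halfway between two positions, and we give it the average of their potentials. Extend this to a potential $q^j$ with zero slack on links and contacts.

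The arcs of zero slack form a spanning tree $T_j$. It consists of a tree of the loaded clock, a forest of the idle clock, the contacts, and the links. For $j<J$, Lemma 2(b) identifies three arcs:

- $e^-$ is the next arc to leave the tree of the loaded clock.
- $e^+$ is the next arc to enter the forest of the idle clock. It has slack 1.
- $e^\circ$ is the last arc to have left the tree of the idle clock. It also has slack 1.

All other arcs outside $T_j$ have slack at least 2, and $T_{j+1}=T_j+e^+-e^-$.

Let $R_j$ be the set of arcs, other than links, on the $s$–$t$ path of $T_j$ that point toward $s$. It contains $e^-$. If $f\notin T_j$ has slack $\sigma_f$ at $q^j$, summing around its fundamental cycle gives

$$y_f(\pi)=-\Gamma\sigma_f+\sum_{e\in T_j}\gamma_{fe}\,y_e(\pi),\qquad\gamma_{fe}\in\{0,\pm1\}, \tag{7}$$

for every $\pi$. The cycles of $e^+$ and $e^\circ$ both traverse the loaded clock from one terminal to the other. For $e\in R_j$, their orientations give $\gamma_{e^+e}=-1$ and $\gamma_{e^\circ e}=+1$.

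*The maximizers on the trees*

For the remainder of this section, assume that

$$\varepsilon\le\varepsilon^*:=\frac1{m^2\Gamma},\qquad|y_e(\Pi)|\le22F\ \text{ for } e\in T_1. \tag{8}$$

Let $\pi^j$ maximize $M_{T_j}$. Call $\pi^j$ *regular* if $|y_e(\pi^j)|\le K$ on $T_j$. We write $\operatorname{osc}(\xi)=\max_v\xi_v-\min_v\xi_v$.

LEMMA 4. *Let $\pi^j$ be regular, and put $y^j=y(\pi^j)$. Then $|y^j_e|\le22F$ on $T_j$, and $y^j_e<0$ off $T_j$. If $j=J$, then $y^j>0$ on $T_j$. If $j<J$, there is $\varphi_j\in[F/2,3F/2]$ such that*

$$y^j_{e^-}=-\varphi_j,\qquad1-\varphi_j\le y^j_e<0\ \text{ on } R_j-e^-,\qquad y^j_e\ge1\ \text{ on } T_j\setminus R_j. \tag{9}$$

*Proof.* The vector $y^j$, restricted to $T_j$, is the tree flow for the demands $b-\delta$, where $\delta=2\varepsilon(\pi^j-\Pi)$. In particular, $\pi^j-\Pi$ has mean zero.

Translate each $q^j$ so that $q^j(s)+q^j(t)=0$. By Lemma 2(d), the sums $q^j(s_\ell)+q^j(t_\ell)$ are $O(k)$ in both clocks. Hence $q^j$ has mean $O(k)$, and its entries at level $\ell$ are $O(k2^\ell)$. Regularity and (8) show that $\pi^j-\Gamma q^j$ and $\Pi-\Gamma q^1$ have oscillation at most $mK\le\Gamma$. At a node of level $\ell$, therefore,

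$$|\delta_v|=O(\varepsilon\Gamma k2^\ell)\le2^{\ell}/2 .$$

After the links are contracted, the perturbed interior demands are admissible.

The flow in the clocks is thus the sum of two forest flows and a flow of some value $\varphi_j$ along the $s$–$t$ path. For $j<J$, the forest of the loaded clock is obtained by deleting $e^-$. For $j=J$, it is the last forest. The value $\varphi_j$ is the total perturbed demand of $t$, $h$, and the interior nodes on the two $t$-sides. By Lemma 3,

$$|\varphi_j-F|\le2W_k+2\cdot2^k=F/2 .$$

Since the forest flows lie in $[1,F/4]$, we obtain (9) for the clock arcs. For $j=J$, positivity follows from Lemma 2(c).

Each contact carries a flow within $2^k$ of $2F$. Thus every tree arc other than a link carries at most $3F$ in absolute value. At most three such arcs enter a sink, so the links carry between 1 and $22F$. Finally, (7) gives $y^j_f<0$ off $T_j$. □

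Taking $\delta=0$ and $j=J$ in this calculation shows that the transportation problem is feasible.

Now fix $j<J$ with $\pi^j$ regular, and fix a set $R$ with $e^-\in R\subseteq R_j$. The algorithm of Section 2 corresponds to $R=R_j$. Put $N_0=T_j\setminus R$. Since $\nabla M_{T_j}(\pi^j)=0$,

$$r:=\nabla M_{N_0}(\pi^j)=A_Ry^j_R,\qquad\|r\|_1\le3mF. \tag{10}$$

The next lemma confines the points that an iteration can visit.

LEMMA 5. *Suppose that $|y_e(\pi)|\le K$ on $N_0$, and that either (i) $y_e(\pi)\le K$ on $R+e^+$, or (ii) $M(\pi)\ge M(\pi^j)$. Then $y_e(\pi)\le3m^2F$ on $R+e^+$,*

$$\sum_{e\in T_j}|y_e(\pi)|\le\tfrac32\Gamma,\qquad\operatorname{osc}(\pi-\pi^j)\le2\Gamma,$$

*and $y_f(\pi)<0$ for every arc $f$ outside $T_j+e^+$.*

*Proof.* Write $y=y(\pi)$, and let $V$ be the larger of $K$ and $\max_{e\in R+e^+}y_e$. Equation (7) for $e^+$ gives $-\sum_Ry_e\le\Gamma+(1+|N_0|)V$. Since $|y_e|\le-y_e+2V$ on $R$,

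$$\sum_{e\in T_j}|y_e|\le\Gamma+2mV. \tag{11}$$

In case (i), $V=K$. In case (ii), we use (3), the concavity of $M_{N_0}$, and (10):

$$M_{N_0}(\pi^j)\le M(\pi^j)\le M(\pi)\le M_{N_0}(\pi^j)+\sum_{e\in R}y^j_e(y_e-y^j_e)+\tfrac12mK^2-\tfrac12\sum_{e\in R+e^+}\max(y_e,0)^2 .$$

Together with (9) and (11), this yields $V^2\le mK^2+4F(\Gamma+2mV)$.

In both cases $V\le3m^2F$, so $mV<\Gamma/4$. Now (11) gives the first displayed bound. Summing along paths of $T_j$ gives the second, since $|y_e^j|\le22F$ on $T_j$. By (7), every arc of slack at least 2 has $y_f\le-\Gamma/2$. For $e^\circ$, the coefficients on $R$ are $+1$, so $y_{e^\circ}\le-\Gamma+mV<0$. □

## 5. Exponentially many iterations

We first show that an entire iteration accomplishes just one exchange.

LEMMA 6. *Assume (8), let $j<J$, and let $\pi^j$ be regular. The subiterations started at $\pi^j$ with free set $N_0$ end at $\pi^{j+1}$, with or without quick steps. Moreover, $\pi^{j+1}$ is regular.*

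*Proof.* We determine the forces on the two ends of $e^-$, show that only arcs of $T_{j+1}$ become free, and then show that all of them do.

*The forces on $e^-$*

Let $N_0\subseteq N\subsetneq T_{j+1}$. The arcs of $T_j+e^+$ missing from $N$ belong to $R+e^+$. They lie on the fundamental cycle of $e^+$, have the same orientation around it, and include $e^-$ and at least one other arc. Hence the head and tail of $e^-$ lie in different components $Q$ and $Q'$ of $N$.

Among these missing arcs, $e^-$ enters $Q$, and exactly one arc $f$ leaves $Q$. By (10), $r(Q)=y^j_{e^-}-y^j_f$ if $f\in R$, and $r(Q)=y^j_{e^-}$ if $f=e^+$. The same reasoning applies to $Q'$ with signs reversed. From (9),

$$r(Q)\le-1,\qquad r(Q')\ge1. \tag{12}$$

*Only arcs of $T_{j+1}$ become free*

Suppose inductively that all free sets so far lie in $T_{j+1}$. An arc begins with $|y_e|\le22F$ if it is in $N_0$, and with $y_e=0$ if it is freed later. By (4) and Lemma 1, it changes by at most $\|r\|_1$ per unit decrease of $\rho$. Thus every free arc satisfies

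$$|y_e|\le22F+3mF\le K \tag{13}$$

along the path traversed and on the entire segment to the current $\mu$.

Bound arcs have $y_e\le0$ along the path. By Lemma 5(i), no arc outside $T_j+e^+$ reaches zero.

It remains to consider $e^-$. If $N\ne T_{j+1}$, then Lemma 1 and (12) give

$$(A^TH_N^{-1}r)_{e^-}\le-\frac1{\varepsilon m}+6m^2F<0,$$

so $y_{e^-}$ decreases. If $N=T_{j+1}$, then (7) for $e^+$ and (13) give $y_{e^-}\le-\Gamma+mK<0$. Hence $e^-$ is never freed.

*All arcs of $T_{j+1}$ become free*

Suppose that the iteration ends at $\mu$ with $N\ne T_{j+1}$. Summing $\nabla M_N(\mu)=0$ over $Q$ and subtracting the corresponding sum in (10), we find

$$2\varepsilon\sum_{v\in Q}(\mu_v-\pi^j_v)=r(Q).$$

The same identity holds for $Q'$. By (12), $\operatorname{osc}(\mu-\pi^j)\ge1/(\varepsilon m)\ge m\Gamma$.

However, (13) shows that Lemma 5 applies to $\mu$. Case (i) applies after an ordinary ending, and case (ii) after a quick step. It gives $\operatorname{osc}(\mu-\pi^j)\le2\Gamma$, a contradiction.

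The iteration therefore ends at $\pi^{j+1}$, which is regular by (13). □

THEOREM 1. *Let $\varepsilon_0,\varepsilon_1,\dots$ be any prescribed positive sequence. For every sufficiently large $k$, there is a feasible transportation problem (2), with $m=8k+8$ nodes, $12k+10$ arcs, maximum degree four, and integer data of $O(k)$ bits, having the following properties.*

*The proximal dual active set algorithm of Section 2, started at zero, performs at least $2^k$ iterations, with or without quick steps and null space steps. After each of the first $2^k$ iterations, $x=y(\pi)_+$ satisfies*

$$\|Ax-b\|\ge\|b\|/(24m).$$

*If $\varepsilon_i=10^{-i}\varepsilon_0$ with $\varepsilon_0$ fixed, all but $O(k)$ of these iterations belong to one proximal subproblem.*

*Proof.* We keep the clocks at rest until the parameter falls below $\varepsilon^*$, by starting $g$ and $h$ far from their contacts.

*The starting point*

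Delete $g$ and $h$, and consider the tree flow on the rest of $T_1$ for the demands $b$. In the clocks, it is the sum of the forest flows and a path flow from $t$ to $s$ of value between $F/2$ and $3F/2$. The loaded clock is in position 0, so this path is directed. As in Lemma 4, all the flows are integers between 1 and $22F$.

Let $I$ be the first index with $\varepsilon_I\le\varepsilon^*$, or let $I=2^k$ if there is no such index below $2^k$. Put

$$X=1+\Big\lfloor\sum_{i<I}\frac F{2\varepsilon_i}\Big\rfloor .$$

Since $\varepsilon_i>\varepsilon^*$ for $i<I$, we have $X=2^{O(k)}$.

Choose an integer potential $\pi^0$ for which $y(\pi^0)$ equals the tree flow above, equals $11F$ on the links of $g$ and $h$, and equals $-X$ on both contacts. By (7), all other arcs have $y_e<0$. We start at $\pi^0$. Replacing $c$ by $c-A^T\pi^0$ translates the whole run so that it starts at zero, and leaves the data with $O(k)$ bits.

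*The approach*

At the start of step 0, the gradient of $M$ is $F$ at both copies of $h$, $-F$ at both copies of $g$, and zero elsewhere. It is constant on each free component. Thus the first subiteration aims to translate these two pairs by $\pm F/(2\varepsilon_0)$ and to leave all other nodes fixed.

The same description holds at each step $i\le I$. For $i<I$, the choice of $X$ keeps the contacts bound, so the subproblem is solved in one iteration. If $I=2^k$, the iteration count is proved.

*The arrival*

Otherwise, at the start of step $I$, both contacts have the same value $y_e\in[-1,0)$. Hence (8) holds with $\varepsilon=\varepsilon_I$. At the first trial point, $M$ changes by at most

$$F^2/\varepsilon-\big(F/(2\varepsilon)-1\big)^2<0,$$

so no quick step is taken. Both contacts become free together, giving $N=T_1$.

The initial gradient has $\ell_1$ norm $4F$. By Lemma 1, the tree arcs satisfy $|y_e|\le26F\le K$ throughout the next subiteration. By (7), no other arc reaches zero. The iteration ends at the regular point $\pi^1$.

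For $j<J$, Lemma 4 shows that the positive arcs at $\pi^j$ are exactly $T_j\setminus R_j$, and that $\nabla M(\pi^j)\ne0$. By Lemma 6, the subsequent iterates are $\pi^2,\dots,\pi^J$, where $J-1\ge2^k$. For the tenfold reduction, $I=O(k)$.

*Null space steps and residuals*

Every link has positive flow at every iterate, so null space steps do nothing.

During the approach, no flow enters the pair $h$, whose demand is $2F$. At $\pi^j$ with $j<J$, no flow crosses the fundamental cut of $e^-$, whose $t$-side has demand at least $F/2$. In both cases $\|Ax-b\|\ge F/(2\sqrt m)$, whereas $\|b\|\le12F\sqrt m$. □

The proof has three further consequences.

1. The conceptual, unregularized algorithm of [8] is also exponential on networks. Take $I=0$ and translate so that $\Pi=0$. Add a ground node of potential zero, joined to every node by an unbounded arc of cost $x^2/(4\varepsilon_0)$. The dual function of this instance of (1) is exactly $M$. All required maximizers exist, and $D$ has only two distinct diagonal entries.

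2. Resetting fewer variables does not help if the most violated one is included. Lemma 6 allows any $R$ with $e^-\in R\subseteq R_j$, and $e^-$ is the unique most negative arc of $T_j$. This covers the rule of fixing only the most violated variable, which is customary in the method of Goldfarb and Idnani [7].

3. Arcs of sufficiently large cost $2^{O(k)}$ can be added without changing the run. They never become free, and they only lower $M$ at trial points. Thus the network may be made complete bipartite. To normalize one multiplier as in [8], add a sink of zero demand reached by such an arc and fix its potential.

The same networks determine the convergence rate on a single subproblem.

THEOREM 2. *For every sufficiently small $\varepsilon$, there are a transportation problem (2) with $O(\log(1/\varepsilon))$ nodes, a center $\Pi$, and a starting point such that $\kappa=\Theta(1/\varepsilon)$ and the iteration of Section 2, with or without quick steps, must be performed $\Omega(\kappa/\log^7\kappa)$ times to halve $\max M-M(\pi)$. Without quick steps, $\lceil\kappa\ln2\rceil$ iterations suffice for every problem (2).*

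*Proof.* The upper bound follows from the Proposition. For the lower bound, choose the largest $k$ with $\varepsilon\le\varepsilon^*$. Since $1/\varepsilon^*=\Theta(k^72^k)$ and $2\le\|A\|^2\le8$, we have $2^k=\Omega(\kappa/\log^7\kappa)$.

Use the preceding construction with $I=0$, and start at $\pi^1$. By Lemma 4, $\pi^J$ maximizes $M$. For $j<J$, put $\Delta=\pi^{j+1}-\pi^j$ and $N_0=T_j\setminus R_j$. Expanding the quadratic $M_{N_0}$ and using (3) and Lemma 4 gives

$$M(\pi^{j+1})-M(\pi^j)=\sum_{e\in R_j}y^j_e\,(y^{j+1}_e-y^j_e)-\varepsilon\|\Delta\|^2+O(mF^2).$$

By (7), $y^{j+1}_{e^-}=-\Gamma+O(mF)$. All other values in the sum are $O(F)$. Also, $\Delta$ has mean zero and oscillation at most $2\Gamma$, so $\varepsilon\|\Delta\|^2\le4\Gamma/m$.

The gain is therefore $\varphi_j\Gamma+o(F\Gamma)$, uniformly in $j$, and lies between $F\Gamma/3$ and $2F\Gamma$. The initial gap is the sum of $J-1$ such gains. Halving it takes at least $(J-1)/12=\Omega(2^k)$ iterations. □

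## 6. The semismooth Newton method

Newton's method has no ratio tests and recomputes the free set after every step. At $\pi$, it puts $N=\{e:y_e(\pi)>0\}$ and computes the maximizer $\mu$ of $M_N$. Given $\beta\in(0,1)$ and $\theta\in(0,\frac12]$, it moves to $\pi+\alpha(\mu-\pi)$, where $\alpha$ is the first of $1,\beta,\beta^2,\dots$ satisfying

$$M(\pi+\alpha(\mu-\pi))\ge M(\pi)+\theta\alpha\nabla M(\pi)^T(\mu-\pi).$$

If all bound arcs have $y_e(\mu)\le0$, the unit step is accepted. Indeed, (3) then gives

$$M(\mu)\ge M_N(\mu)=M(\pi)+\tfrac12\nabla M(\pi)^T(\mu-\pi).$$

THEOREM 3. *For every prescribed positive sequence $(\varepsilon_i)$ and every sufficiently large $k$, there is a feasible transportation problem of the size stated in Theorem 1 with the following property. If the proximal point method is started at zero and its subproblems are solved exactly by this Newton method, at least $2^k$ Newton steps are performed.*

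*Proof.* Use the construction in Theorem 1, replacing $\varepsilon^*$ by the smaller threshold $1/(m\Gamma^2)$ in the definition of $I$. Each approach step is one unit Newton step. If $I<2^k$, then in step $I$ the pairs $g,h$ are translated symmetrically until both contacts are positive. At that point $N=T_1$, and a unit step leads to $\pi^1$.

It suffices to show that the method cannot terminate after $\pi^j$, $j<J$, without first visiting $\pi^{j+1}$. Put $R=R_j$. Follow the polygonal path of Newton iterates from $\pi^j$ until an iterate has $N=T_{j+1}$. By concavity, $M\ge M(\pi^j)$ on this path. We claim that

$$y_{e^-}<0,\qquad|y_e-y^j_e|<\tfrac12\ \text{ for } e\in N_0 \tag{14}$$

throughout.

Suppose that (14) fails, and consider the path up to the first failure. Lemma 5(ii) applies there. Every step so far therefore has $N_0\subseteq N\subsetneq T_{j+1}$, with $|y_e|\le3m^2F$ on $N$. All Newton points have the same mean as $\Pi$, so $\|\pi-\pi^j\|_\infty\le2\Gamma$.

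It follows that the gradient $r'$ at each iterate satisfies $\|r'\|_1=O(m^3F)$. Its sum over a free component differs from that of $r$ by at most $4\varepsilon m\Gamma$. By (12), $r'(Q)\le-\frac12$ and $r'(Q')\ge\frac12$. In particular, $r'\ne0$.

By Lemma 1, $y_{e^-}$ decreases by at least $1/(3\varepsilon m)$ per unit of step length $\alpha$. Since $|y_{e^-}|\le3\Gamma/2$, the accumulated step length is at most $5\varepsilon m\Gamma$. Another application of Lemma 1 bounds the change on each arc of $N_0$ by

$$5\varepsilon m\Gamma\cdot O(m^3F)=O(\varepsilon\Gamma^2)=O(1/m).$$

Neither part of (14) can fail, and the claim follows.

The gradient thus remains nonzero until $N=T_{j+1}$. The Newton point is then $\pi^{j+1}$, which is regular by Lemma 6. By Lemma 4 all bound arcs are negative there, so the unit step is accepted. □

## References

1. B. Cui, H. Li, and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming," arXiv:2610.07465, 2026.
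2. T.A. Davis and W.W. Hager, "A sparse proximal implementation of the LP dual active set algorithm," *Math. Programming* **112** (2008), 275–301.
3. J.A. De Loera, J. Haddock, and L. Rademacher, "The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential," *SIAM J. on Computing* **49** (2020), 138–169.
4. Y. Disser and N. Mosis, "Wolfe's minimum-norm-point method generalizes the simplex method," arXiv:2611.12680, 2026.
5. Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty," *ACM Trans. on Algorithms* **15** (2019), Article 5.
6. S. Fujishige, T. Kitahara, and L.A. Végh, "An update-and-stabilize framework for the minimum-norm-point problem," IPCO 2023; arXiv:2211.02560.
7. D. Goldfarb and A. Idnani, "A numerically stable dual method for solving strictly convex quadratic programs," *Math. Programming* **27** (1983), 1–33.
8. W.W. Hager and D.W. Hearn, "Application of the dual active set algorithm to quadratic network optimization," *Computational Optimization and Applications* **1** (1993), 349–373.
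9. W.W. Hager and H. Zhang, "Projection onto a polyhedron that exploits sparsity," *SIAM J. on Optimization* **26** (2016), 1773–1798.
10. M. Klimm and P. Warode, "Parametric computation of minimum-cost flows with piecewise quadratic costs," *Math. of Operations Res.* **47** (2022), 812–846.
11. X. Li, D. Sun, and K.-C. Toh, "On the efficient computation of a generalized Jacobian of the projector over the Birkhoff polytope," *Math. Programming* **179** (2020), 419–446.
12. D.A. Lorenz, P. Manns, and C. Meyer, "Quadratically regularized optimal transport," *Applied Math. and Optimization* **83** (2021), 1919–1949.
13. Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer: Boston, MA, 2004.
14. L.A. Végh, "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives," *SIAM J. on Computing* **45** (2016), 1729–1761.
15. N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms," *Math. Programming* **5** (1973), 255–266.
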